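# Federated High-Dimensional Online Decision Making with One Private Bit per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ clients that share an $s$-sparse, $d$-dimensional linear contextual bandit for $T$ steps. `Fedego Lasso` has a stated regret bound of $O(\log M(\log T+\log d)^2)$. Its assumptions bound $M$ by a problem constant, each client uploads order $d\log T$ real numbers, and its privacy argument is informal. We give a policy, `Whisper Lasso`, in which each client uploads at most $b$ bits over the whole horizon and its entire history is $\epsilon$-differentially private against the server. With $\iota=\min\{b,\epsilon,\epsilon^2\}$, its regret is at most a start-up cost plus order

$$s\log T\cdot\min\{M,\ 1+s\log T/\iota\}.$$

We prove that this expression is optimal in every parameter among all interactive protocols. In high dimension the start-up cost is optimal up to a factor $\log(2s)$. For fixed sparsity and $\epsilon\le1$, the minimax regret in that regime is $\Theta(M\log d+\min\{M\log T,\log^2T/\epsilon^2\})$, and one bit per client attains it.

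## 1 Introduction

Hospitals or online platforms that face the same decision problem can learn faster together, but every message reveals something about its sender. Anonymous (n.d.) formulated this problem for sparse high-dimensional contexts and proposed `Fedego Lasso`. Their Theorem 3.6 bounds the total regret by $O(\log M(\log T+\log d)^2)$.

That theorem leaves the value of federation undetermined. It assumes that certain events have probability at least $Mp_*$, which forces $M\le1/p_*$, and the big-$O$ hides $p_*$. If those probabilities are held fixed, no bound logarithmic in $M$ is possible, because the first step alone costs $\Omega(M)$ in the worst case. The useful question is how far collaboration can reduce the part of the regret that grows with $T$, and how much the clients must disclose for it.

We answer this question up to constants. Write

$$L=\lceil\log_2T\rceil,\qquad \ell=\log d+(\log L)^2,\qquad \iota=\min\{b,\epsilon,\epsilon^2\},$$

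$$F=s^2\ell\log(2s),\qquad \Psi=sL\min\{M,\ 1+sL/\iota\}.$$

Table 1: Total regret for a fixed number of arms. The second row needs more restrictive covariates.

| Policy | Regret order | Upload per client | Client privacy |
|---|---|---|---|
| Bastani & Bayati (2020), run separately | $Ms^2\log^2(dT)$ | none | complete |
| Liu & Song (2025), run separately | $Ms\log s\log(dT)$ | none | complete |
| `Fedego Lasso`, $M\le1/p_*$ | $s^2\log M\log^2(dT)$ | $d\log T$ reals | informal |
| This work, $M\le1/p_*$ | $F+sL$ | at most 1 bit | $\epsilon$-DP |
| This work, any $M$, $\epsilon\le1$ | $MF+s^2L^2/\epsilon^2$ | at most 1 bit | $\epsilon$-DP |
| This work, any $M$, $\epsilon=\infty$ | $MF+sL$ | at most $sL$ bits | not imposed |

**Major Contributions.**

(i) **Algorithm and regret bound.** `Whisper Lasso` runs in polynomial time and has regret $O(MF+\Psi)$ for every $b$ and $\epsilon$ (Theorem 3.4). Context distributions may differ between clients, and no minimum signal strength is needed.

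(ii) **The price of the horizon.** Every protocol has regret $\Omega(\Psi)$ (Theorem 4.1). The factor $\log^2T$ arises because one disclosure budget must serve $\log T$ time scales.

(iii) **The price of the dimension.** When $d$ exceeds a polynomial in $M,s,\iota$, every protocol has regret $\Omega(Ms^2\log d)$ (Theorem 4.2).

**Benefits and limits of `Whisper Lasso`.** A single bit per client replaces the term $Ms\log T$ of separate learning by a term that does not depend on $M$. The server only relays bits and need not be trusted. The saving affects the order of the total regret only when $\log T$ is large compared with $s\log d$. In the range of Theorem 4.2 this restriction applies, up to the factor $\log(2s)$, to every protocol.

### 1.1 Related works

**Federated bandits.** The closest work on privacy is Huang et al. (2023), who study a dense model with one parameter shared by all arms. Under a margin condition they give an algorithm for a trusted server. For pure client-level local privacy with $\epsilon\le1$, they prove a lower bound of order $\min\{M,\epsilon^{-2}\}\,d\log T$ and give no matching algorithm. In our model the correct inflation factor is $\min\{M,s\log T/\epsilon^2\}$. Barghi et al. (2023) obtain $\sqrt T$-type regret for cooperative sparse bandits. Kent et al. (2024) and Ma et al. (2024) study user-level locally private sparse estimation at a single sample size.

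**Lasso bandits.** Bastani & Bayati (2020) extended the forced sampling and screening of Goldenshluger & Zeevi (2013) to high dimension. Wang et al. (2018) obtained $s^2(s+\log d)\log T$ with a two-step weighted Lasso. Liu & Song (2025) obtained $s\log s\,(\log d+\log T)$ by summing the cost of each weak coordinate over time. Our local learner builds on all three ideas.

**Comparison with `Fedego Lasso`.** That policy uses shared estimates only to screen arms, and makes the final choice from local data. We use the messages to sharpen the final estimate as well, which is what reduces the term $Ms\log T$.

**Borrowed techniques.** Our bits are randomized versions of random Fourier features (Rahimi & Recht, 2007), related to universal quantization (Boufounos, 2012) and Cauchy projections (Indyk, 2006). They are decoded with side information, in the spirit of Mayekar et al. (2021). Theorem 4.1 follows the Fisher information method of Barnes et al. (2020) and Barnes & Özgür (2021), and adds Hardy's inequality to couple the time scales. Theorem 4.2 combines hidden-coordinate problems (Shamir, 2014; Braverman et al., 2016) with the mixture used for sparse linear functionals (Cai & Low, 2004).

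### 1.2 Notations and basic problem formulation

Let $T\ge8$, $d\ge2$ and $1\le s\le d$. At step $t$, client $m\in[M]$ sees $x_t^{(m)}\in\mathbb R^d$ and pulls an arm $\pi_t^{(m)}\in[K]$. Arm $k$ has mean reward $\langle x,\beta_k\rangle$, where $\|x\|_\infty\le1$, $\|\beta_k\|_0\le s$ and $\|\beta_k\|_1\le B$. The regret is

$$\mathrm{Regret}(T)=\mathbb E\sum_{m=1}^M\sum_{t=1}^T\Big(\max_k\langle x_t^{(m)},\beta_k\rangle-\langle x_t^{(m)},\beta_{\pi_t^{(m)}}\rangle\Big).$$

We write $v_D$ for $v$ with its entries outside $D$ set to zero. For a design $X$ with $n$ rows, $\|v\|_n^2=\|Xv\|_2^2/n$, and $P_D$ projects onto the span of the columns in $D$.

**Definition 1.1.** The Lasso with unpenalized set $D$ is

$$\hat\beta(\lambda,D)\in\arg\min_\theta\Big\{\tfrac1{2n}\|Y-X\theta\|_2^2+\lambda\|\theta_{D^c}\|_1\Big\}.$$

## 2 Federated online decision making

### 2.1 Heterogeneity, communication and privacy

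**A. Local data.** The *table* $\mathcal D_m$ lists the contexts of client $m$ and the rewards of all arms at all steps. Only the pulled arm's reward is observed. Tables are independent, and each has i.i.d. rows with its own context law $P_m$. Given the context, the reward noise is centered and 1-sub-Gaussian.

**B. Communication.** Clients have private coins and a common public seed. Between steps they post finitely many bits on a public board. The board and the seed determine who posts next and when an exchange ends. Posts and actions may depend on the client's observations, its coins, the board and the seed. Each client posts at most $b\in\{1,2,\dots,\infty\}$ bits in total. Let $Z_t$ be the board just before step $t+1$, and let $Z$ be the final board.

**C. Privacy.** Let $\epsilon\in(0,\infty]$. For every seed, replacing one client's whole table may change the probability of any value of $Z$ by a factor of at most $e^\epsilon$. A policy satisfying B and C is a *$(b,\epsilon)$-protocol*.

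### 2.2 Statistical regularity conditions

The following hold for every $m$.

**Assumption 2.1 (Margin).** For $k\ne k'$ and $u>0$, we have $P_m(0<|\langle x,\beta_k-\beta_{k'}\rangle|\le u)\le C_0u$.

**Assumption 2.2 (Arm optimality).** The arms split into $\mathbb A_{\rm opt}$ and $\mathbb A_{\rm sub}$. Each arm in $\mathbb A_{\rm sub}$ is always more than $h>0$ below the best arm. For $k\in\mathbb A_{\rm opt}$, the set $U_k=\{x:\langle x,\beta_k\rangle>\max_{k'\ne k}\langle x,\beta_{k'}\rangle+h\}$ has $P_m(U_k)\ge p_0$.

**Assumption 2.3 (Compatibility).** There is $\phi_0\in(0,1]$ such that, for $k\in\mathbb A_{\rm opt}$ and $S=\mathrm{supp}(\beta_k)$,

$$\|v_S\|_1^2\le s\,\mathbb E_m[\langle x,v\rangle^2\mid x\in U_k]/\phi_0^2\quad\text{whenever }\|v_{S^c}\|_1\le3\|v_S\|_1.$$

These are the conditions of Anonymous (n.d.), with $p_0$ in place of $Mp_*$. Their formula for $U_k$ prints $-h$. We use $+h$, in line with their accompanying text and with Bastani & Bayati (2020).

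Constants $c,C$ depend only on $(K,B,C_0,h,p_0,\phi_0)$. The policy knows these quantities, $s$ and $T$. Put $\kappa=2s/(p_0\phi_0^2)$.

## 3 `Whisper Lasso` algorithms

Define the target variance reduction

$$\nu=\min\Big\{M,\ \frac{M\iota}{sL},\ \frac{L}{s\ell}\Big\}.\tag{1}$$

If $\nu\ge\nu_*$, the policy is *active*; then $s\ell\le L$ and $\nu\le L$. Otherwise it is *silent*: nothing is posted, and we reset $\nu=1$. The tuning constants are chosen in this order: $C_\lambda$ large, $\delta$ small, $C_n$ large, $\nu_*$ large.

Set $b_0=\min\{b,\lceil\epsilon\rceil,KsL\}$ and $\gamma=\tanh(\epsilon/(2b_0))$. If $\epsilon\le1$, then $b_0=1$ and $\gamma\ge\epsilon/3$. If $\epsilon>1$, then $\gamma\ge\tanh(1/4)$. So an active policy satisfies

$$Mb_0\gamma^2\ge cM\min\{\iota,sL\}\ge cs\nu L.\tag{2}$$

To *whisper* a vector $w$ is to post one sign $y\in\{\pm1\}$ with conditional mean

$$\gamma\cos(\langle r,w\rangle+\varphi).\tag{3}$$

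Each post has a fresh public random vector $r$ and a fresh public phase $\varphi$, uniform on $[0,2\pi]$. The first $\lfloor M/2\rfloor$ clients are *witnesses* and the others are *senders*.

### 3.1 Pilot and selfish sampling

Let $n_0$ be the least multiple of $K$ that is at least $C_n(s^2\ell+sL/\nu)$.

**Pilot mode.** An *attempt* takes $n_0$ steps. The client pulls the arms cyclically and computes $\check\beta_k=\hat\beta(\delta/\kappa,\emptyset)$ from each arm's samples. It keeps the arms that maximize $\langle x,\check\beta_k\rangle$ on at least a fraction $p_0/2$ of the attempt's contexts.

The *pilot* $\Pi\in\mathbb R^{K(d+1)}$ has block $(1,\check\beta_k)$ for each kept arm and block $0$ for the others. Define $\Pi^*$ in the same way from $\mathbb A_{\rm opt}$ and the true parameters. With $h'=\min\{h,1\}/4$, a pilot is *valid* if $\|\Pi-\Pi^*\|_1\le h'$ and *sharp* if $\|\Pi-\Pi^*\|_1\le h'/20$.

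Under the silent policy, each client accepts its first pilot. Under the active policy, each witness whispers its first pilot $b_0$ times, using vectors $r$ with independent Cauchy entries of scale $2/h'$. Every client then repeats attempts until its pilot passes the test

$$\text{average over witness bits of }\ \tfrac2\gamma\,y\cos(\langle r,\Pi\rangle+\varphi)\ \ge\ \tfrac12.\tag{4}$$

This test saves each client from paying for its own $\log T$ exploration steps.

**Selfish mode.** After acceptance, the *candidates* at $x$ are the kept arms whose pilot score $\langle x,\check\beta_k\rangle$ is within $h/2$ of the largest kept score. The client always pulls a candidate.

Put $n_j=2^jn_0$. Epoch $j\ge0$ consists of steps $n_j+1,\dots,n_{j+1}$, so there are at most $L$ epochs. A client is *ready* for epoch $j$ if it accepted one of its first $2^j$ attempts.

**Lemma 3.1.** *A given client is ready for epoch $j$ with a valid pilot with probability at least $1-2^{-2^j}-C/T$. With a valid pilot, the kept arms are $\mathbb A_{\rm opt}$, every best arm is a candidate, and $k$ is the only candidate on $U_k$.*

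*Proof.* See Section A.

### 3.2 Decision rules in selfish mode

At the end of epoch $j$, a ready client forms an $n_j$-row data set for each kept arm $k$. It retains the rows in which $k$ was the only candidate and sets the other rows to zero. With $\lambda=\lambda_j=C_\lambda\sqrt{\ell/n_j}$, it computes

$$\hat\beta=\hat\beta(\lambda,\emptyset),\qquad \hat A=\{l:|\hat\beta_l|>9\kappa\lambda\},\qquad W=\hat\beta(\lambda,\hat A).$$

If $\|W-\hat\beta\|_1>16\kappa\lambda$, it resets $W=\hat\beta$. A client that is not ready, or has discarded $k$, sets $W=0$.

In epoch $j+1$ the client pulls the candidate with the largest prediction $\hat f_k(x)$. The silent policy uses $\hat f_k(x)=\langle x,W\rangle$, and the active policy uses the prediction of Section 3.3. A client with no predictions yet pulls its lowest-numbered candidate.

Let $V_j$ be the event that the client is ready for epoch $j$, its pilot is valid, and each optimal arm's design satisfies inequality (13) of Lemma F.1.

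**Lemma 3.2.** *We have $\mathbb P(V_j^c)\le C(2^{-2^j}+1/T)$. For each client and each $k\in\mathbb A_{\rm opt}$, there are deterministic $w_j\ge0$ with $\sum_jw_j\le Cs\log(2s)$ and*

$$\sup_{\|x\|_\infty\le1}\big\|1_{V_j}\langle x,W-\beta_k\rangle\big\|_{L^8}^2\le Cs(1+\ell w_j)/n_j.$$

*Proof.* See Section B.

### 3.3 Client-server communication

There are $KL$ *tasks* $(j,k)$. If $b_0\ge KL$, each sender gives $q=\lfloor b_0/(KL)\rfloor$ bits to every task. Otherwise $q=1$, and each sender is assigned $b_0$ distinct tasks in cyclic order. In both cases $q\le s$, and by (2) the number $N$ of senders of a task satisfies $Nq\gamma^2\ge cs\nu$.

**Upload.** For task $(j,k)$, put $\sigma^2=\kappa/n_j$ and $R=\lfloor\frac13\log_2\nu\rfloor$. Split its senders into disjoint groups:

- Group $0$ has $\lfloor N/2\rfloor$ members and frequency $\omega_0=\nu^{-1/6}/\sigma$.
- Group $i\in[R]$ has $\lfloor2^{i-R-2}N\rfloor$ members and frequency $\omega_i=1/(8\sigma)$.

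Each member of group $i$ whispers its $W$ a total of $q$ times, with $r\sim N(0,\omega_i^2I_d)$.

**Decoding.** Each ready client reads the board and ignores its own sender bits. From its own $\theta_{-1}=W_{\hat A}$, it computes for $i=0,\dots,R$

$$\theta_i=\theta_{i-1}-\frac{2}{\gamma\omega_i^2}\cdot\Big(\text{average over the bits of group }i\text{ of }\ y\sin(\langle r,\theta_{i-1}\rangle+\varphi)\,r_{\hat A}\Big).\tag{5}$$

The prediction $\hat f_k(x)$ is $\langle x,\theta_R\rangle$ clipped to the interval $\langle x,W\rangle\pm5\sigma\sqrt{\log L}$.

Call epoch $j$ *regular* if $2^j\ge L$ and no coefficient of an optimal arm has absolute value in $(L^{-3}\lambda_j,17\kappa\lambda_j]$. The policy does not need to know which epochs are regular.

**Lemma 3.3.** *Under the active policy, for regular $j$ and $k\in\mathbb A_{\rm opt}$,*

$$\sup_{\|x\|_\infty\le1}\big\|1_{V_j}(\hat f_k(x)-\langle x,\beta_k\rangle)\big\|_{L^4}^2\le\frac{Cs}{\nu n_j}.$$

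*Proof.* See Section C.

### 3.4 Regret guarantee

**Theorem 3.4.** *`Whisper Lasso` is a $(b,\epsilon)$-protocol. Under Assumptions 2.1–2.3,*

$$\mathrm{Regret}(T)\le C\Big[Ms^2\ell\log(2s)+sL\min\Big\{M,\ 1+\frac{sL}{\iota}\Big\}\Big].$$

*Proof.* See Section D.

**Remark 3.5.** In the normalization $p_0=Mp_*$ of `Fedego Lasso`, we have $p_0\ge p_*$ and $M\le1/p_*$. The bound then becomes $O(F+sL)$. For fixed $s$ this is $O(\log d+\log T)$, in place of $O(\log M(\log d+\log T)^2)$.

The silent policy already gives this consequence. Its analysis uses only that the noise vector is sub-Gaussian given the contexts, so it also covers the martingale noise of Anonymous (n.d.), with each context independent of the past. The active policy's analysis uses independent noise.

## 4 Lower bounds

Both theorems use instances with $K=2$, $B=1$, $C_0=2$, $h=p_0=\phi_0=1/4$ and identically distributed clients.

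**Theorem 4.1.** *If $d>s$ and $T\ge4s^4$, every $(b,\epsilon)$-protocol has regret at least $c\Psi$ on some instance.*

**Theorem 4.2.** *If $d\ge Cs^5(1+M^2\iota)^2$ and $T\ge CM^2s^6\log^3d$, every $(b,\epsilon)$-protocol has regret at least $cMs^2\log d$ on some instance.*

*Proofs.* See Section E.

**Corollary 4.3.** *Under the conditions of Theorem 4.2 and $(\log L)^2\le\log d$, the minimax regret lies between $c(Ms^2\log d+\Psi)$ and $C(Ms^2\log(2s)\log d+\Psi)$. For fixed $s$, $\epsilon\le1$ and any $b\ge1$, it is*

$$\Theta\big(M\log d+\min\{M\log T,\ \epsilon^{-2}\log^2T\}\big).$$

## 5 Conclusion

The horizon-dependent cost of private federated decision making is of order $\Psi$. For $\epsilon\le1$, one bit per client attains it, and neither longer messages nor interaction improve its order. We leave open the factor $\log(2s)$ in the start-up cost, and the optimal start-up cost outside the range of Corollary 4.3.

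## References

Anonymous. Federated high-dimensional online decision making. Manuscript under review, n.d. See also arXiv:2202.13448.

H. Barghi, X. Cheng, S. Maghsudi. Cooperative thresholded Lasso for sparse linear bandit. arXiv:2305.19161, 2023.

L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

L. Barnes, A. Özgür. Fisher information and mutual information constraints. arXiv:2102.05802, 2021.

H. Bastani, M. Bayati. Online decision making with high-dimensional covariates. *Operations Research*, 2020.

P. Boufounos. Universal rate-efficient scalar quantization. *IEEE Trans. Inf. Theory*, 2012.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.

M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

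T. Cai, M. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.*, 2004.

R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

A. Goldenshluger, A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 2013.

R. Huang, H. Zhang, L. Melis, M. Shen, M. Hajzinia, J. Yang. Federated linear contextual bandits with user-level differential privacy. arXiv:2306.05275, 2023.

P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*, 2006.

A. Kent, T. Berrett, Y. Yu. Rate optimality and phase transition for user-level local differential privacy. arXiv:2405.11923, 2024.

J. Liu, Y. Song. Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. arXiv:2505.17400, 2025.

Y. Ma, K. Jia, H. Yang. Better locally private sparse estimation given multiple samples per user. arXiv:2408.04313, 2024.

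P. Mayekar, A. T. Suresh, H. Tyagi. Wyner–Ziv estimators: efficient distributed mean estimation with side information. *AISTATS*, 2021.

A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*, 2014.

X. Wang, M. Wei, T. Yao. Minimax concave penalized multi-armed bandit model with high-dimensional covariates. *ICML*, 2018.

## A Proof of Lemma 3.1

A valid pilot has the correct indicator coordinates, and each of its scores is within $h/4$ of the truth. This gives the claims about kept arms and candidates.

**Step 1. One attempt.** Apply Lemmas F.1–F.3 with $\lambda=\delta/\kappa$ on the event $\varrho^2\le\kappa\lambda^2$, and apply Hoeffding's inequality. Outside an event of probability $\pi\le e^{-cn_0/s}$, the errors $v_k=\check\beta_k-\beta_k$ and the contexts satisfy the following:

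- $\|v_k\|_1\le8\delta$ for each optimal arm.
- $\|v_k\|_1\le C$ and $\|v_k\|_n^2\le C\delta$ for every arm, with $C$ depending only on $B$.
- The $K$ empirical Gram matrices differ entrywise by at most $\delta$.
- Each $U_k$, $k\in\mathbb A_{\rm opt}$, contains at least a fraction $3p_0/4$ of the contexts.

By the second and third items, $\langle x,v_k\rangle^2$ averages at most $C\delta$ over all contexts of the attempt. For small $\delta$, all $K$ prediction errors are therefore below $h/2$ outside a fraction $p_0/4$ of the contexts. Where they are below $h/2$, the maximizing arm is never in $\mathbb A_{\rm sub}$ and equals $k$ on $U_k$. So the kept set is $\mathbb A_{\rm opt}$, and the pilot is sharp once $8K\delta\le h'/20$.

Under the silent policy $n_0\ge C_nsL$, so $\pi\le1/T$ and the proof is complete.

**Step 2. The test.** Under the active policy $n_0/s\ge C_n\max\{1,L/M\}$. The probability that more than a tenth of the witnesses' first pilots are not sharp is thus at most $(2\pi^{1/10})^{\lfloor M/2\rfloor}\le1/T$.

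Exclude this event, and condition on the pilots of all potential attempts. The terms in (4) are independent and bounded by $2/\gamma$. A term from a witness with pilot $\Pi'$ has mean $\exp(-2\|\Pi-\Pi'\|_1/h')$. So the mean score is at least $0.9e^{-0.2}>0.7$ for a sharp pilot, and at most $0.1+e^{-1.9}<0.3$ for an invalid one.

By Hoeffding's inequality and (2), either kind of pilot is misclassified with probability at most $e^{-c\nu L}\le T^{-2}$. Take a union bound over the client's at most $T$ attempts. Finally, none of its first $2^j$ attempts is sharp with probability at most $\pi^{2^j}\le2^{-2^j}$. ∎

## B Proof of Lemma 3.2

Give each client two independent copies of its table, one read in pilot mode and one in selfish mode. The mode is determined by the past, so the law of the process is unchanged. Let $\mathcal F$ be generated by all pilot tables, the witness bits and their public randomness.

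A retained row has only one candidate, so its action does not depend on any prediction $\hat f$. Given $\mathcal F$, the clients' data sets for epoch $j$ are therefore independent. They are also independent of the public randomness used by senders. The bound on $\mathbb P(V_j^c)$ follows from Lemmas 3.1 and F.1.

**Step 1. Oracle noise.** Fix the client, arm and epoch, and drop their indices. Split $S=\mathrm{supp}(\beta)$ into

$$A=\{l:|\beta_l|>17\kappa\lambda\},\qquad O=\{l\in S:|\beta_l|\le\lambda\},\qquad H=S\setminus(A\cup O).$$

Let $\eta$ be the noise vector. On $V$, define $\xi=(X_A^\top X_A)^{-1}X_A^\top\eta=\sum_ta_t\eta_t$, extended by zero outside $A$. Off $V$, set $\xi=0$ and $a_t=0$. The event $V$ and the vectors $a_t$ depend only on $\mathcal F$ and the epoch's contexts.

On $V$, inequality (14) shows that the inverse exists and that $x_A^\top(X_A^\top X_A)^{-1}x_A\le\sigma^2=\kappa/n$ whenever $\|x\|_\infty\le1$. Averaging over sign vectors $x$ and using Cauchy–Schwarz, we obtain

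$$\sum_t\langle x,a_t\rangle^2\le\sigma^2,\qquad\sum_t\|a_t\|_2^2\le\sigma^2,\qquad\|a_t\|_1\le\sigma^2.\tag{6}$$

In particular, $\langle x,\xi\rangle$ is centered and $\sigma$-sub-Gaussian given $\mathcal F$.

Let $\mathcal E\subseteq V$ be the event on which also $\varrho^2\le\kappa\lambda^2$ and $\|X^\top(I-P_A)\eta\|_\infty\le n\lambda/8$. For large $C_\lambda$, we have $\mathbb P(V\setminus\mathcal E)\le Ce^{-16\ell}$.

**Step 2. The remainder on $\mathcal E$.** Lemma F.3 gives $\|\hat\beta-\beta\|_1\le8\kappa\lambda$, so $A\subseteq\hat A\subseteq A\cup H$. The same lemma then applies to $W$ and shows that it is not reset.

Put $u=(W-\beta-\xi)/\lambda$, $\tau=\|\beta_O\|_1/\lambda\le s$ and $w(u)=\|u_H\|_1+\tau$. Apply (15) with $\beta'=\beta+\xi$. The noise term vanishes on $A$. Outside $A\cup H$, use $|\beta_l|-|W_l|\le2|\beta_l|-\lambda|u_l|$. This gives

$$\|u\|_n^2+\tfrac78\|u_{S^c}\|_1\le\tfrac98\|u_H\|_1+2\tau\le2w(u).$$

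By (14), $w(u)\le\sqrt{2\kappa w(u)}+\frac{16}{21}w(u)+s$, so $w(u)\le Cs$. Using (14) again and then (13),

$$\|u\|_1^2\le Cs\,w(u),\qquad\|u\|_Q^2\le C_2w(u),\qquad\|u_{S^c}\|_1\le\tfrac{16}7w(u).\tag{7}$$

Define $w_j$ as the supremum of $w(u)$ over all $u\in\mathbb R^d$ satisfying the last two inequalities in epoch $j$. This number is deterministic.

**Step 3. Summing over epochs.** Since $\lambda_j$ decreases by the factor $\sqrt2$, we have $\sum_j\tau_j\le4s$. Consider a family of epochs whose sets $H_j$ are disjoint. Choose an admissible $u_j$ for each, and let $\Gamma=\sum_jw(u_j)$.

Let $v=\sum_j\pm u_j$ with independent uniform signs. For $l\in H_j$, Jensen's inequality gives $\mathbb E|v_l|\ge|u_{j,l}|$. Also $\mathbb E\|v\|_Q^2\le C_2\Gamma$. The population form of (14) yields

$$\Gamma-4s\le\mathbb E\|v_S\|_1\le\sqrt{\kappa C_2\Gamma}+\tfrac{16}{21}\Gamma.$$

Hence $\Gamma\le Cs$. The sets $H_j$ and $H_{j'}$ are disjoint when $|j-j'|\ge2\log_2(17\kappa)$. Splitting the epochs into residue classes proves $\sum_jw_j\le Cs\log(2s)$.

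**Step 4. Moments.** On $\mathcal E$,

$$|\langle x,W-\beta\rangle|\le|\langle x,\xi\rangle|+C\lambda\sqrt{sw_j}.$$

On $V$, the reset rule and Lemma F.3 give $\|W-\beta\|_1\le20\kappa\lambda+4\varrho^2/\lambda$, which has $L^{16}$ norm at most $Cs\lambda$. By Hölder's inequality, $V\setminus\mathcal E$ contributes at most $Cs\lambda e^{-\ell}\le C\sigma$ to the $L^8$ norm. Here we used $s\le e^\ell$. ∎

## C Proof of Lemma 3.3

In a regular epoch $H=\emptyset$, so $w_j=\tau_j\le sL^{-3}$. The set $A$ is the same for all clients. By (7) and $s\ell\le L$, each client satisfies $\mathbb P(\mathcal E^c)\le CL^{-8}$ and, on its event $\mathcal E$,

$$\hat A=A,\qquad\|W-\beta_A-\xi\|_1+\|\beta-\beta_A\|_1\le C\sigma/L.\tag{8}$$

For a random vector $e$, put $[e]_p=\sup_{\|x\|_\infty\le1}\|\langle x,e\rangle\|_{L^p}$. Averaging over sign vectors shows that $\big\|\|e\|_2\big\|_{L^p}\le[e]_p$ for $p\ge2$.

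Fix a receiving client. Run (5) with $A$ in place of $\hat A$, starting from $W_A$ on the receiver's event $\mathcal E$ and from $\beta_A$ otherwise. On $\mathcal E$ this is the actual run. Put $e_i=\theta_i-\beta_A$, so that $[e_{-1}]_{24}\le C\sigma$.

**Step 1. One update.** Let $\nu_0=\nu$, and let $\nu_i=2^{i-R}\nu\ge\nu^{2/3}$ for $i\ge1$. After removal of the receiver, group $i$ has $N_i$ members, where $N_i\ge N_iq\gamma^2/s\ge c\nu_i$.

With $\omega=\omega_i$, define $\rho(v)=e^{-\omega^2\|v\|_2^2/2}$ and $g(v)=v\rho(v)$. Gaussian integration by parts gives

$$g(v)=\omega^{-2}\,\mathbb E[r\sin\langle r,v\rangle].\tag{9}$$

The map $g$ is 1-Lipschitz with $\|g\|_2\le1/\omega$, and $\rho$ is $\omega$-Lipschitz. By (3) and (9), a bit from a sender holding $W'$ contributes an increment with conditional mean $g(W'-\theta_{i-1})_A$. Write

$$e_i=\Phi_i(e_{i-1})+\Xi_i,\qquad\Phi_i(e)=e+\frac1{N_i}\sum_{m'}\mathbb E[g(\xi_{m'}-e)\mid\mathcal F].$$

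The term $\Xi_i$ has three parts. We use the Marcinkiewicz–Zygmund bound: an average of $n$ independent centered variables with $L^8$ norms at most $a$ has $L^8$ norm at most $Ca/\sqrt n$.

- *Bit noise.* Given all the $W'$ and $\theta_{i-1}$, the $N_iq$ increments are independent. Along $x$, each has $L^8$ norm at most $C\sqrt s/(\gamma\omega)$. Their centered average contributes $C/(\omega\sqrt{\nu_i})$.
- *Replacing $W'$ by $\beta_A+\xi_{m'}$.* By (8), this changes a sender's mean along $x$ by at most $\sqrt s\,(C\sigma/L+2\omega^{-1}1_{\mathcal E_{m'}^c})$. The $L^8$ norm of this quantity is at most $C/(\omega\sqrt\nu)$, since $\sigma\le1/\omega$ and $s,\nu\le L$.
- *Sender noise.* Given $\mathcal F$, the $\xi_{m'}$ are independent of one another and of $e_{i-1}$. Also $|\langle x,g(\xi-e)\rangle|\le|\langle x,\xi\rangle|+|\langle x,e\rangle|$. This part contributes $C(\sigma+[e_{i-1}]_8)/\sqrt{\nu_i}$.

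Therefore

$$[\Xi_i]_8\le C\big(\omega_i^{-1}+[e_{i-1}]_8\big)/\sqrt{\nu_i}.\tag{10}$$

In Steps 2 and 3, expectations over $\xi$ are conditional on $\mathcal F$.

**Step 2. The coarse update.** Since $\xi$ is centered,

$$e+\mathbb Eg(\xi-e)=\mathbb E[(e-\xi)(1-\rho(\xi-e))].$$

The bound $1-\rho(v)\le\omega^2\|v\|_2^2/2$ and Hölder's inequality give $[\Phi_0(e_{-1})]_8\le C\omega_0^2\sigma^3$. With (10), this yields $[e_0]_8\le C\sigma\nu^{-1/3}$.

**Step 3. The fine updates.** Now $\omega=1/(8\sigma)$. We first bound the bias caused by asymmetric noise. Complex numbers with $|z_t|\le1$ satisfy $|\mathrm{Im}\prod_tz_t|\le\sum_t|\mathrm{Im}\,z_t|$. Centered sub-Gaussian noise satisfies $|\mathbb E\sin(u\eta_t)|\le C|u|^3$. Condition on the contexts and apply these two facts in (9). By (6),

$$|\langle x,\mathbb Eg(\xi)\rangle|\le C\omega^2\sqrt s\,\mathbb E\sum_t\|a_t\|_2^3\le C\sqrt s\,\sigma^2\le C\sigma/\sqrt\nu.$$

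The last step uses $s\sigma^2\le C2^{-j}\le C/L$. Next decompose

$$e+\mathbb Eg(\xi-e)=e\,\mathbb E[1-\rho(\xi-e)]+\mathbb E[\xi(\rho(\xi-e)-\rho(\xi))]+\mathbb Eg(\xi).$$

Since $\mathbb E[1-\rho(\xi)]\le1/128$, it follows that

$$|\langle x,\Phi_i(e)\rangle|\le|\langle x,e\rangle|\min\{1,\tfrac1{128}+\omega\|e\|_2\}+\tfrac18\|e\|_2+C\sigma/\sqrt\nu.\tag{11}$$

First bound the minimum in (11) by 1. With (10) and large $\nu_*$,

$$[e_i]_8\le(\tfrac98+C\nu^{-1/3})[e_{i-1}]_8+C\sigma\nu^{-1/3}\le2^{1/4}[e_{i-1}]_8+C\sigma\nu^{-1/3}.$$

Thus $[e_i]_8\le C2^{R/4}\sigma\nu^{-1/3}\le C\sigma\nu^{-1/4}$ for $0\le i\le R$.

Now use the other entry of the minimum. The quadratic term has $L^4$ norm at most $\omega[e_{i-1}]_8^2\le C\sigma/\sqrt\nu$, so

$$[e_i]_4\le\tfrac12[e_{i-1}]_4+C2^{(R-i)/2}\sigma/\sqrt\nu.$$

Iterating, and using $2^{-R}\le2\nu^{-1/3}$, gives $[e_R]_4\le C\sigma/\sqrt\nu$.

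**Step 4. Clipping.** Suppose that $\mathcal E$ holds and $|\langle x,\xi\rangle|\le4\sigma\sqrt{\log L}$. By (8) and $L\ge\nu_*$, the clipping interval contains $\langle x,\beta\rangle$. The prediction error is then at most $|\langle x,e_R\rangle|+C\sigma/L$.

The remaining event has probability at most $CL^{-8}$. By Lemma 3.2, the clipped error on $V$ has $L^8$ norm at most $C\sigma\sqrt{\log L}$. So this event adds at most $C\sigma\sqrt{\log L}/L\le C\sigma/\sqrt\nu$ to the $L^4$ norm. ∎

## D Proof of Theorem 3.4

**Step 1. Privacy.** Each client posts at most $b_0\le b$ bits on a fixed schedule. By (3), every conditional bit probability lies in $[\frac{1-\gamma}2,\frac{1+\gamma}2]$. The probability of a board is the product of these conditional probabilities, and replacing one table changes only that client's factors. The ratio is at most $(\frac{1+\gamma}{1-\gamma})^{b_0}=e^\epsilon$.

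**Step 2. Instantaneous regret.** Fix a client, and let

$$\alpha_j=\max_{k\in\mathbb A_{\rm opt}}\sup_x\big\|1_{V_j}(\hat f_k(x)-\langle x,\beta_k\rangle)\big\|_{L^4}.$$

A context in epoch $j+1$ is independent of $V_j$ and of the predictions. On $V_j$, a best arm is a candidate. So pulling an arm with gap $\Delta_k(x)>0$ requires two absolute prediction errors to sum to at least $\Delta_k(x)$. Together with $V_j$, this has probability at most $\min\{1,(2\alpha_j/\Delta_k(x))^4\}$.

Assumption 2.1 gives $P_m(0<\Delta_k\le u)\le KC_0u$. Summing over dyadic ranges of $\Delta_k$, the expected regret per step on $V_j$ is at most

$$C\sum_{i\ge0}(2^i\alpha_j)^22^{-4i}\le C\alpha_j^2.$$

**Step 3. Cumulative regret of one client.** The first $2n_0$ steps and the events $V_j^c$ cost at most

$$Cn_0+C\sum_jn_j(2^{-2^j}+1/T)\le Cn_0.$$

Under the silent policy, Lemma 3.2 gives $\sum_jn_j\alpha_j^2\le C(sL+F)$.

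Under the active policy, regular epochs contribute at most $CsL/\nu$ by Lemma 3.3. At most $Cs\log L$ epochs are irregular, since $s\le L$ and each nonzero coefficient makes $O(\log(\kappa L))$ epochs irregular. In those epochs, clipping and Lemma 3.2 give $n_j\alpha_j^2\le Cs(\log L+\ell w_j)$, with $w_j$ summed over the optimal arms. They contribute at most $C(s^2\log^2L+F)\le CF$.

In both cases the client's regret is at most $C(F+sL/\nu)$.

**Step 4. All clients.** The value of $\nu$ in use is at least 1, and at least $1/\nu_*$ times the right side of (1). Hence

$$MsL/\nu\le C\min\{MsL,\ sL+s^2L^2/\iota+Ms^2\ell\}\le C(\Psi+MF).\qquad∎$$

## E Proofs of Theorems 4.1 and 4.2

We condition on the public seed. Write $x=(x_0,\tilde x)$, and take $\beta_1=(-1,0)$ and $\beta_2=(0,\theta)$ with $\|\theta\|_1\le1/4$. Arm 1 is noiseless. Arm 2 pays $Y\in\{\pm1\}$ with mean $\langle\tilde x,\theta\rangle$. Its advantage over arm 1 is $x_0+\langle\tilde x,\theta\rangle$.

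The *view* of client $m$ at time $t$ consists of the first $t$ rows of its table, its coins and $Z_t$. The view and the next context determine the next action.

### E.1 Proof of Theorem 4.1

Let $x_0$ be uniform on $[-1,1]$, and let $\tilde x$ have independent uniform signs. The margin condition holds. The regions $U_k$ contain $\{\pm x_0>1/2\}$, and $\mathbb E[xx^\top1_{U_k}]\succeq I/16$. So the other assumptions hold as well.

Support $\theta$ on $s$ fixed coordinates. Draw these independently with density $4s\cos^2(2\pi s\theta_l)$ on $|\theta_l|\le1/(4s)$. The prior's Fisher information has trace $16\pi^2s^3$.

**Step 1. Regret dominates estimation error.** For $|w|\le1$, we have $\mathbb E(x_0+w)_+=(1+w)^2/4$. Given the view and $\tilde x$, the best decision uses the posterior mean of $w=\langle\tilde x,\theta\rangle$. Its regret is therefore a quarter of the posterior variance of $w$. Averaging over $\tilde x$, step $t+1$ costs client $m$ at least $\frac14\mathrm{mmse}_{m,t}$, where $\mathrm{mmse}_{m,t}=\mathbb E\|\theta-\mathbb E[\theta\mid\text{view}]\|_2^2$.

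**Step 2. Information in a view.** The score of one row is $G=Y\tilde x/(1+Y\langle\tilde x,\theta\rangle)$, restricted to the $s$ coordinates. It is centered and satisfies $|\langle u,G\rangle|\le\frac43|\langle u,\tilde x\rangle|$. So it is sub-Gaussian with an absolute constant, and $\mathbb E\|G\|_2^2\le2s$.

Put $S_{m,t}=\sum_{i\le t}G_{m,i}$. By Lemma F.4(a), the score of the view is $S_{m,t}+\sum_{m'\ne m}\mathbb E_\theta[S_{m',t}\mid Z_t]$. Its summands are orthogonal, because the tables are independent both unconditionally and given $Z_t$. By Jensen's inequality, the Fisher information of the view has prior-averaged trace at most $2st+J_t$, where

$$J_t=\sum_{m'}\mathbb E\big\|\mathbb E_\theta[S_{m',t}\mid Z]\big\|_2^2\le2Mst.$$

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error below by $s^2$ divided by the sum of this trace and the prior's. For $t\ge s^2$, it gives $\mathrm{mmse}_{m,t}\ge s^2/(Cst+J_t)$.

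**Step 3. One budget for all times.** Hardy's inequality states that $\sum_tt^{-2}\|\sum_{i\le t}g_i\|_2^2\le4\sum_i\|g_i\|_2^2$. Apply it to $g_i=\mathbb E_\theta[G_{m',i}\mid Z]$. Then apply Lemma F.4(b) to the concatenated vector $(G_{m',i})_{i\le T}$. This yields

$$\sum_tJ_t/t^2\le CM\iota.\tag{12}$$

Let $\mathcal H=\sum_{t=s^2}^{T-1}1/t\ge\frac12\log T$. Summing over this range and using Cauchy–Schwarz and (12),

$$\mathrm{Regret}(T)\ge\frac M4\sum_t\frac{s^2}{Cst+J_t}\ge\frac{Ms^2\mathcal H^2}{4\sum_t(Cst+J_t)/t^2}\ge\frac{cMs^2\mathcal H^2}{s\mathcal H+M\min\{\iota,s\mathcal H\}}\ge c\Psi.$$

This holds on average over the prior, and hence for some $\theta$. ∎

### E.2 Proof of Theorem 4.2

Choose $s$ disjoint blocks of $d'=\lfloor(d-1)/s\rfloor$ coordinates of $\tilde x$. Set

$$a=\frac1{100Ms^3\log d'},\qquad\Delta=sa,\qquad n=\Big\lfloor\frac{\log d'}{8a^2}\Big\rfloor\le T,\qquad\chi=(d')^{1/4}.$$

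Draw a uniform sign $\varsigma$ and one uniform position in each block. Let $\theta$ equal $\varsigma a$ at those positions and zero elsewhere.

With probability $1-\Delta$, a context is *ordinary* and consists of $d$ independent signs. Otherwise it is the *probe* $(0,\mathbf 1)$. Ordinary contexts have gap at least $3/4$. The probe has gap $\Delta$, and its best arm is determined by $\varsigma$. The margin condition holds and $\mathbb E[xx^\top1_{U_k}]\succeq\frac38I$, so all assumptions are satisfied.

We show that, for either sign, the law of a client's view at time $n$ is within total variation distance $1/4$ of its law under $\theta=0$.

**Step 1. Probe rewards.** Replace all arm-2 rewards at probes in the first $n$ steps by fair signs. The Kullback–Leibler divergence of this change is at most $Mn\Delta^3\le1/800$. By Pinsker's inequality, it costs at most $1/40$ in total variation.

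**Step 2. One block.** Switch the blocks on one at a time. Fix the positions in earlier blocks, and let $\mathbb E_0$ refer to the law with the current block off. Switching on its position $l$ multiplies the likelihood of one table by

$$1+\psi_l=\prod_{t\le n\text{ ordinary}}\Big(1+\frac{\varsigma aY_t\tilde x_{t,l}}{1+Y_t\mu_t}\Big),$$

where $\mu_t\in[-\frac14,\frac14]$ is the mean reward with the block off.

Condition on the row types, the rewards and all context entries outside this block. The $\psi_l$ are then independent and centered, and $\mathbb E_0(1+\psi_l)^2\le(1+2a^2)^n\le\chi$. Since $1+\psi_l\ge0$, for $u\ge0$ we also have

$$\mathbb E_0e^{-u\psi_l}\le e^u(1-u+\chi u^2/2)\le e^{\chi u^2/2}.$$

Put $\alpha_{m',l}=\mathbb E_0[\psi_l(\mathcal D_{m'})\mid Z_n]\ge-1$. Lemma F.4(b) gives $\sum_l\mathbb E_0(\alpha_{m',l})_-^2\le4\chi\iota$.

By Lemma F.4(a), the likelihood ratio of the view of client $m$ is

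$$\Lambda=\frac1{d'}\sum_l(1+\psi_l(\mathcal D_m))\prod_{m'\ne m}(1+\alpha_{m',l}).$$

The product is at least $1-\sum_{m'}(\alpha_{m',l})_-$. By Cauchy–Schwarz, the total variation cost of this block is

$$\mathbb E_0(1-\Lambda)_+\le\sqrt{\chi/d'}+M\sqrt\chi\sqrt{4\chi\iota/d'}\le(1+2M\sqrt\iota)(d')^{-1/4}.$$

The condition on $d$ makes the sum over the $s$ blocks at most $1/5$. With Step 1, this proves the claim.

**Step 3. Regret.** The views under the two signs are within total variation distance $1/2$, and earlier views are functions of the view at time $n$. At each step $t\le n$, a client thus answers a probe wrongly with probability at least $1/4$. The average regret is at least $Mn\Delta^2/4\ge cMs^2\log d$. ∎

## F Supporting Lemmas

In Lemmas F.1–F.3, $x_1,\dots,x_n$ are i.i.d. from $P_m$. Row $t$ of $X$ is either $x_t$ or zero, and it equals $x_t$ whenever $x_t\in U_k$. We have $Y=X\beta+\eta$, where $\beta=\beta_k$ has support $S$ and $\eta$ is a 1-sub-Gaussian vector given $X$. Put $\|v\|_Q^2=\mathbb E_m[\langle x,v\rangle^21_{U_k}]$.

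**Lemma F.1.** *If $k\in\mathbb A_{\rm opt}$ and $n\ge Cs^2\log d$, then with probability at least $1-e^{-cn/s}$,*

$$\|v\|_Q^2\le\max\{2\|v\|_n^2,\ \|v\|_1^2/(16\kappa)\}\quad\text{for all }v.\tag{13}$$

*This implies*

$$\|v_S\|_1\le\sqrt\kappa\,\|v\|_n+\tfrac13\|v_{S^c}\|_1\quad\text{for all }v.\tag{14}$$

*The population form of (14), with $\|v\|_Q$ in place of $\|v\|_n$, always holds.*

*Proof.* Consider the functions $\langle x,v\rangle^21_{U_k}$ with $\|v\|_Q=1$ and $\|v\|_1^2\le16\kappa$. They have mean 1, values in $[0,16\kappa]$ and variance at most $16\kappa$. Let $\Omega$ be the supremum of the absolute deviations of their empirical means.

Entrywise Hoeffding bounds give $\mathbb E\Omega\le C\kappa\sqrt{\log d/n}\le1/8$. The inequality of Bousquet (2002) gives $\Omega\le2\mathbb E\Omega+C(\sqrt{\kappa u/n}+\kappa u/n)$ with probability at least $1-e^{-u}$. Taking $u=cn/s$ makes $\Omega\le1/2$, which proves (13) by homogeneity.

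Inequality (14) is trivial outside the cone $\|v_{S^c}\|_1\le3\|v_S\|_1$. Inside the cone, Assumptions 2.2 and 2.3 give $\|v_S\|_1^2\le\frac\kappa2\|v\|_Q^2$. The second entry of the maximum in (13) is then at most $\frac12\|v\|_Q^2$. So $\|v\|_Q^2\le2\|v\|_n^2$, and (14) follows. ∎

**Lemma F.2.** *If $\lambda\ge C\sqrt{\log d/n}$, there is a random $\varrho\ge0$ with $\mathbb P(n\varrho^2>Cu\mid X)\le e^{1-u}$ for all $u>0$ such that*

$$\langle\eta,Xv\rangle/n\le\tfrac\lambda8\|v\|_1+\varrho\|v\|_n\quad\text{for all }v.$$

*Proof.* Let $D$ maximize $\|P_D\eta\|_2^2-n\lambda^2|D|/64$, and set $\varrho=\|P_D\eta\|_2/\sqrt n$. Adding column $l$ raises $\|P_D\eta\|_2^2$ by at least $(X_l^\top(I-P_D)\eta)^2/n$. So $\|X^\top(I-P_D)\eta\|_\infty\le n\lambda/8$, which gives the displayed inequality.

A net argument and a union bound show that $\|P_{D'}\eta\|_2^2\le C'(|D'|\log d+u)$ for all $D'$, except with probability $e^{-u}\sum_{D'}d^{-|D'|}\le e^{1-u}$. The maximizer has $\|P_D\eta\|_2^2\ge n\lambda^2|D|/64\ge2C'|D|\log d$. Hence $\|P_D\eta\|_2^2\le2C'u$. ∎

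**Lemma F.3.** *Take $\lambda,\varrho$ as in Lemma F.2, and let $v=\hat\beta(\lambda,D)-\beta$.*

*(a) If $D\subseteq S$ and (14) holds, then $\|v\|_1\le4(\kappa\lambda+\varrho^2/\lambda)$.*

*(b) If $D=\emptyset$, then for any arm $\frac12\|v\|_n^2+\frac78\lambda\|v\|_1\le2\lambda B+\frac12\varrho^2$.*

*Proof.* For $\hat\beta=\hat\beta(\lambda,D)$ and any $\beta'$, the optimality conditions give

$$\|\hat\beta-\beta'\|_n^2\le\tfrac1n\langle Y-X\beta',X(\hat\beta-\beta')\rangle+\lambda\big(\|\beta'_{D^c}\|_1-\|\hat\beta_{D^c}\|_1\big).\tag{15}$$

Take $\beta'=\beta$. For (a), Lemma F.2 gives

$$\|v\|_n^2+\tfrac78\lambda\|v_{S^c}\|_1\le\tfrac98\lambda\|v_S\|_1+\varrho\|v\|_n.$$

Put $a=\frac98\lambda\sqrt\kappa+\varrho$. By (14), $\|v\|_n^2+\frac\lambda2\|v_{S^c}\|_1\le a\|v\|_n$. So $\|v\|_n\le a$ and $\|v_{S^c}\|_1\le a^2/(2\lambda)$. Using (14) again,

$$\|v\|_1\le\sqrt\kappa\,a+2a^2/(3\lambda)\le4(\kappa\lambda+\varrho^2/\lambda).$$

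For (b), insert $\|\beta\|_1-\|\hat\beta\|_1\le2B-\|v\|_1$ into (15), and use $\varrho\|v\|_n\le\frac12(\varrho^2+\|v\|_n^2)$. ∎

**Lemma F.4.** *Run a $(b,\epsilon)$-protocol with a fixed seed on independent tables.*

*(a) Given $Z_t$, the clients' tables and coins remain independent across clients. Suppose that the law of the first $t$ rows of each table $m'$ is reweighted by a density $f_{m'}$. Then the law of the view of client $m$ is reweighted by $f_m\prod_{m'\ne m}\mathbb E[f_{m'}\mid Z_t]$.*

*(b) Let $G$ be a vector-valued function of $\mathcal D_m$. If $\mathbb Ee^{\langle u,G\rangle}\le e^{\chi\|u\|_2^2/2}$ for all $u$, then $\mathbb E\|\mathbb E[G\mid Z]\|_2^2\le4\chi\iota$. If the hypothesis holds only for coordinatewise nonpositive $u$, the conclusion holds for the negative part of $\mathbb E[G\mid Z]$. The same statements hold with $Z_t$ in place of $Z$.*

*Proof.* The event $\{Z_t=z\}$ is an intersection of $M$ independent events. The $m$-th says that the first $t$ rows and the coins of client $m$ produce that client's posts in $z$. Both claims in (a) follow from this factorization.

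For (b), we first show $I(\mathcal D_m;Z)\le2\iota$. Given all other tables and coins, the board has at most $2^b$ possible values. Independence therefore gives $I(\mathcal D_m;Z)\le b\log2$. Privacy bounds the log-likelihood ratio of $\mathbb P_{Z\mid\mathcal D_m}$ to $\mathbb P_Z$ by $\epsilon$ in absolute value. So

$$I(\mathcal D_m;Z)\le\min\{\epsilon,\epsilon(e^\epsilon-1)\}\le2\min\{\epsilon,\epsilon^2\}.$$

The Donsker–Varadhan inequality gives, for each admissible $u$,

$$\langle u,\mathbb E[G\mid Z=z]\rangle-\chi\|u\|_2^2/2\le\mathrm{KL}(\mathbb P_{\mathcal D_m\mid Z=z}\,\|\,\mathbb P_{\mathcal D_m}).$$

Maximize over $u$ and average over $z$. The statement for $Z_t$ follows in the same way, since $I(\mathcal D_m;Z_t)\le I(\mathcal D_m;Z)$. ∎
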